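\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{alg}{Algorithm}[section]
\numberwithin{equation}{section}

\title{A short proof of strong convergence for quasimonotone\\ variational inequality problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Liu and Yang proved that the self-adaptive Tseng algorithm converges strongly for a class of quasimonotone, Lipschitz continuous variational inequalities in real Hilbert spaces. We give a short, self-contained proof of their theorem. Quasimonotonicity is applied once, to a ball of test points, and uniqueness of the weak cluster point follows by counting. The proof also gives more: their separation condition on the zeros of the operator can be weakened to a countability condition, and their growth condition is needed only when the limit solves the dual problem.
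\end{abstract}

\section{Introduction}\label{sec1}
Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$ be continuous. The variational inequality problem $VI(C,F)$ asks for a point $u^*\in C$ with
\begin{equation}\label{vi}
\langle F(u^*),p-u^*\rangle\ge0,\quad\forall p\in C,
\end{equation}
and its dual, or Minty, problem asks for a point $u^*\in C$ with
\begin{equation}\label{dual}
\langle F(p),p-u^*\rangle\ge0,\quad\forall p\in C.
\end{equation}
We write $S$ and $S_D$ for the two solution sets. One always has $S_D\subseteq S$, but the inclusion can be strict for quasimonotone $F$ \cite{ye}. The solutions that complicate the convergence analysis are those in
\[
A:=\{p\in C:F(p)=0\}\setminus S_D.
\]

Korpelevich's extragradient method \cite{kor} solves monotone problems with two projections onto $C$ per step. The variants of Tseng \cite{tseng} and of Censor et al.\ \cite{cen} need only one. Liu and Yang \cite{liu} equipped Tseng's method with a self-adaptive step size and proved weak convergence for quasimonotone operators when $A$ is finite. Wang, Liu and Yang \cite[Theorem 4.1]{wang} allowed $A$ to be infinite, provided that its points have disjoint weak neighborhoods of a fixed width, and obtained strong convergence under a growth condition. Their companion paper \cite{wang2} treats uniformly continuous operators, but its convergence theorems require $A=\emptyset$.

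The proof in \cite{wang} is the only proof of that theorem known to us. Beyond the standard estimate for Tseng's method, its length has two sources.
\begin{description}
\item[(P1)] It quotes from \cite{liu} that every weak cluster point lies in $S_D\cup A$. The usual proof of this fact splits into nested cases and perturbs a test point by a vanishing multiple of $F(z_n)/\|F(z_n)\|^2$, where $z_n$ is the projected iterate; see \cite[Lemma 4.4]{wang2} or the recent \cite[Lemma 4.3]{peng}. A second perturbation argument is then used to show that $F(z_n)\to0$ when the limit is in $A$.
\item[(P2)] To obtain weak convergence, it confines the iterates to a union of weak neighborhoods and then excludes jumps between them.
\end{description}

Our aim is to remove both. The two arguments in (P1) are replaced by the single inequality
\[
r\|F(z_n)\|\le\langle F(z_n),z_n-p\rangle,
\]
which comes from applying quasimonotonicity on a fixed ball with center $p$ and radius $r$. In place of (P2), we observe that the iterates have either one weak cluster point or uncountably many.

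The ingredients have precedents. Lemma \ref{energy} is the standard estimate from \cite{tseng,liu}, and we prove it in full. Testing against a ball is a familiar device in quasiconvex subgradient methods \cite{kiwiel}, and a related neighborhood argument for quasimonotone operators appears in \cite{aussel}. The counting step combines Opial's uniqueness argument \cite{opial} with the scalar case of Ostrowski's observation on sequences with vanishing increments \cite{ostrowski}. Our contribution is to use these devices in place of (P1) and (P2).

Section \ref{sec2} fixes notation, and Section \ref{sec3} states the assumptions and the algorithm. The proof is in Section \ref{sec4}. Section \ref{sec5} recovers the convergence rates of \cite{wang}.

\section{Preliminaries}\label{sec2}
Weak and strong convergence are written $\rightharpoonup$ and $\to$. A weak cluster point is the weak limit of a subsequence, and finite sets count as countable.

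\begin{definition}
A mapping $F:H\to H$ is \emph{quasimonotone} if
\[
\langle F(x),z-x\rangle>0\ \Longrightarrow\ \langle F(z),z-x\rangle\ge0,\quad\forall x,z\in H,
\]
and \emph{$L$-Lipschitz continuous} if $\|F(x)-F(z)\|\le L\|x-z\|$ for all $x,z\in H$.
\end{definition}

We use three textbook facts \cite{bau}. Bounded sequences in $H$ have weakly convergent subsequences, closed convex sets are weakly closed, and the metric projection $P_C$ satisfies
\begin{equation}\label{proj}
\langle w-P_C(w),P_C(w)-p\rangle\ge0,\quad\forall w\in H,\ p\in C.
\end{equation}
Note also that $S_D\cup A\subseteq S$. This is clear for $A$. For $u^*\in S_D$, replace $p$ by $u^*+t(p-u^*)$ in \eqref{dual}, divide by $t$, and let $t\downarrow0$.

\section{The Method}\label{sec3}
The standing assumptions of \cite{wang} are the following.
\begin{description}
\item[(A1)] $S_D\neq\emptyset$.
\item[(A2)] $F:H\to H$ is quasimonotone and $L$-Lipschitz continuous, with $L>0$.
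\item[(A3)] If $x_n\rightharpoonup x$ in $H$, then $\|F(x)\|\le\liminf_{n\to\infty}\|F(x_n)\|$.
\item[(A4)] For each $u\in S_D$ there is $\delta_u>0$ with the following property. Each $y\in A\cup\{u\}$ can be assigned finitely many unit vectors $r_1,\dots,r_m$ so that the sets
\[
\Omega(y,\delta_u)=\{x\in H:|\langle r_i,x-y\rangle|<\delta_u,\ i=1,\dots,m\}
\]
are pairwise disjoint.
\end{description}
In place of (A4) we need only the following condition.
\begin{description}
\item[(A4$'$)] Every norm-separable subset of $A$ is countable.
\end{description}

\begin{remark}\label{weaker}
Conditions (A1) and (A4) imply (A4$'$). Indeed, fix $u\in S_D$. If $y,y'\in A$ are distinct, then $y'\notin\Omega(y,\delta_u)$, so $\|y-y'\|\ge\delta_u$. Hence no subset of $A$ has a proper dense subset, and (A4$'$) follows.
\end{remark}

\begin{example}
The converse fails. Let $H=\mathbb R$, $C=[-1,1]$, $K=\{0,1,\frac12,\frac13,\dots\}$ and $F(x)=\operatorname{dist}(x,K)$. This function is $1$-Lipschitz, and it is quasimonotone because it is nonnegative. Here $S_D=\{-1\}$ and $A=K$. Thus (A1)--(A3) and (A4$'$) hold, while (A4) fails because $A$ accumulates at $0$.
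\end{example}

The algorithm is that of Liu and Yang \cite{liu}.

\begin{alg}[Self-adaptive Tseng algorithm]\label{AL}
Choose $u_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$ and numbers $\xi_n\ge0$ with $\sum_n\xi_n<\infty$. For $n=1,2,\dots$, set
\begin{align*}
z_n&=P_C(u_n-\lambda_nF(u_n)),\\
u_{n+1}&=z_n+\lambda_n(F(u_n)-F(z_n)),\\
\lambda_{n+1}&=\min\Big\{\frac{\mu\|u_n-z_n\|}{\|F(u_n)-F(z_n)\|},\ \lambda_n+\xi_n\Big\},
\end{align*}
where the quotient is read as $+\infty$ if $F(u_n)=F(z_n)$. Stop if $u_n=z_n$ or $F(z_n)=0$.
\end{alg}

If the algorithm stops, then $z_n\in S$: this is clear when $F(z_n)=0$, and follows from \eqref{proj} when $u_n=z_n$. As in \cite{wang}, we assume from now on that it does not stop.

\section{Strong Convergence}\label{sec4}
Let $\{u_n\}$, $\{z_n\}$ and $\{\lambda_n\}$ be generated by Algorithm \ref{AL}, and put
\[
g_n(p):=\langle F(z_n),z_n-p\rangle.
\]
The last assumption of \cite{wang} is the growth condition $\liminf_n|g_n(z)|/\|z_n-z\|^{2+\varepsilon}>0$ at the weak limit $z$. We state it with the denominator cleared, and impose it only on the generated sequence.
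\begin{description}
\item[(A5)] If $z_n\rightharpoonup z$, then there are $c>0$ and $\varepsilon\ge0$ such that $|g_n(z)|\ge c\|z_n-z\|^{2+\varepsilon}$ for all large $n$.
\end{description}
In particular, weak convergence of $\{z_n\}$ is not assumed.

\begin{lemma}\label{energy}
Assume (A1) and (A2). There are $\kappa\in(0,1)$ and $N$ such that
\begin{equation}\label{fejer}
2\lambda_ng_n(p)+\kappa\|u_n-z_n\|^2\le\|u_n-p\|^2-\|u_{n+1}-p\|^2,\quad\forall p\in C,\ n\ge N.
\end{equation}
Moreover:
\begin{enumerate}
\item[\rm(i)] $\|u_n-q\|$ converges for every $q\in S_D$;
\item[\rm(ii)] $\{u_n\}$ and $\{z_n\}$ are bounded, $u_n-z_n\to0$ and $u_{n+1}-u_n\to0$;
\item[\rm(iii)] $\limsup_{n\to\infty}g_n(p)\le0$ for every $p\in C$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, $\lambda_n\ge\tilde\lambda:=\min\{\lambda_1,\mu/L\}$. Since $\lambda_n+\sum_{k\ge n}\xi_k$ is nonincreasing, $\lambda_n$ has a positive limit. Fix $\theta\in(\mu,1)$. For all large $n$,
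\begin{equation}\label{step}
\|u_{n+1}-z_n\|=\lambda_n\|F(u_n)-F(z_n)\|\le\frac{\mu\lambda_n}{\lambda_{n+1}}\|u_n-z_n\|\le\theta\|u_n-z_n\|.
\end{equation}
Apply \eqref{proj} to $w=u_n-\lambda_nF(u_n)$. As $w-z_n=u_n-u_{n+1}-\lambda_nF(z_n)$, we get, for $p\in C$,
\begin{align}
2\lambda_ng_n(p)&\le2\langle u_n-u_{n+1},z_n-p\rangle\label{gap}\\
&=\|u_n-p\|^2-\|u_{n+1}-p\|^2-\|u_n-z_n\|^2+\|u_{n+1}-z_n\|^2.\notag
\end{align}
Together with \eqref{step}, this gives \eqref{fejer} with $\kappa=1-\theta^2$.

For $q\in S_D$ we have $g_n(q)\ge0$. So \eqref{fejer} shows that $\|u_n-q\|$ is eventually nonincreasing and that $u_n-z_n\to0$. With (A1) and \eqref{step}, this proves (i) and (ii). The right side of \eqref{gap} then tends to $0$, which proves (iii).
\end{proof}

The next lemma is the only place where quasimonotonicity is used.

\begin{lemma}\label{ball}
Assume (A1) and (A2), and let $z_{n_k}\rightharpoonup y\notin S_D$. There are $p\in C$ and $r>0$ such that
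\begin{equation}\label{key}
r\|F(z_{n_k})\|\le g_{n_k}(p)\quad\text{for all large }k.
\end{equation}
Consequently, $F(z_{n_k})\to0$.
\end{lemma}

\begin{proof}
Since $y\in C\setminus S_D$, some $p\in C$ satisfies $\langle F(p),y-p\rangle>0$. As $F$ is continuous and $\{z_n\}$ is bounded,
\[
\langle F(x),z_{n_k}-x\rangle=\langle F(x)-F(p),z_{n_k}-x\rangle+\langle F(p),z_{n_k}-x\rangle\longrightarrow\langle F(p),y-p\rangle
\]
when $x\to p$ and $k\to\infty$ jointly. Hence there are $r>0$ and $k_0$ such that the left side is positive for all $x\in H$ with $\|x-p\|\le r$ and all $k\ge k_0$. For these $x$ and $k$, quasimonotonicity gives $\langle F(z_{n_k}),z_{n_k}-x\rangle\ge0$, that is,
\[
\langle F(z_{n_k}),x-p\rangle\le g_{n_k}(p).
\]
Maximizing over $x$ gives \eqref{key}. The last assertion follows from Lemma \ref{energy}(iii).
\end{proof}

By Remark \ref{weaker}, the following statement contains \cite[Theorem 4.1]{wang}.

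\begin{theorem}\label{main}
Assume (A1)--(A3) and (A4$'$). Then $\{u_n\}$ converges weakly to a point $u^*\in S$. If (A5) also holds, then $\{u_n\}$ converges strongly to $u^*$.
\end{theorem}

\begin{proof}
By Lemma \ref{energy}(ii), $\{u_n\}$ and $\{z_n\}$ have the same nonempty set $W$ of weak cluster points. Lemma \ref{ball} and (A3) give $W\setminus S_D\subseteq A$, so $W\subseteq S$. Since $W$ lies in the closed linear span of $\{u_n\}$, which is separable, $W\setminus S_D$ is countable by (A4$'$).

Suppose that $y,y'\in W$ are distinct, and consider
\[
t_n:=\langle u_n,y-y'\rangle=\tfrac12\big(\|u_n-y'\|^2-\|u_n-y\|^2+\|y\|^2-\|y'\|^2\big).
\]
This sequence has two cluster values that differ by $\|y-y'\|^2$, so it diverges. By Lemma \ref{energy}(i), $y$ and $y'$ cannot both lie in $S_D$. As the pair was arbitrary, $W\cap S_D$ has at most one point, and $W$ is countable.

Now take any $t$ with $\liminf t_n<t<\limsup t_n$. Then $t_n\le t<t_{n+1}$ for infinitely many $n$. Along these indices $t_n\to t$, because $t_{n+1}-t_n\to0$. Passing to a weakly convergent subsequence of the corresponding $u_n$, we find $w\in W$ with $\langle w,y-y'\rangle=t$. There are uncountably many such $t$, a contradiction. Thus $W$ is a single point $u^*\in S$, and the bounded sequences $\{u_n\}$ and $\{z_n\}$ converge weakly to it.

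Finally, $g_n(u^*)\to0$. If $u^*\in S_D$, this follows from $g_n(u^*)\ge0$ and Lemma \ref{energy}(iii). Otherwise it follows from $F(z_n)\to0$, which holds by Lemma \ref{ball}. So (A5) gives $z_n\to u^*$, and hence $u_n\to u^*$.
\end{proof}

This completes the proof of the theorem of Wang, Liu and Yang. The remark and example below are not part of it; they clarify the roles of (A5) and (A4$'$).

\begin{remark}\label{free}
If $u^*\notin S_D$, the convergence is strong even without (A5). Indeed, \eqref{key} then holds along the whole sequence, and summing \eqref{fejer} gives $\sum_k\lambda_k\|F(z_k)\|<\infty$. Let $D$ be the diameter of $\{z_n\}$. Summing \eqref{fejer} again, now with $p=z_m$, yields
\[
\|u_n-z_m\|^2\le\|u_m-z_m\|^2+2D\sum_{k\ge m}\lambda_k\|F(z_k)\|,\quad n\ge m\ge N.
\]
The right side tends to $0$ as $m\to\infty$, so $\{u_n\}$ is a Cauchy sequence. This parallels the strong convergence of quasiconvex gradient flows whose limit is not a minimizer; see \cite{goudou}.
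\end{remark}

\begin{example}
Condition (A4$'$) cannot be deleted from Theorem \ref{main}. Let $H=C=\mathbb R^2$, identified with the complex plane, and let
\[
F(x)=\varphi(|x|)\,ix,\qquad\varphi(t)=\min\{1,\max\{0,t-1\}\}.
\]
Then $F$ is $3$-Lipschitz and $0\in S_D$. Also $F$ is quasimonotone, because $\varphi\ge0$ and $\langle ix,z-x\rangle=\langle iz,z-x\rangle$. Thus (A1)--(A3) hold.

Take $u_1=2$, $\lambda_1=\frac14$, $\mu=\frac34$ and $\xi_n=0$. Then $\lambda_n=\frac14$ for all $n$, so \eqref{fejer} holds with $N=1$ and gives $|u_n|\le2$. With $a_n=\frac14\varphi(|u_n|)$ and $b_n=\frac14\varphi(|z_n|)$, the iteration reads
\[
z_n=(1-ia_n)u_n,\qquad u_{n+1}=(1-a_nb_n-ib_n)u_n.
\]
Hence $b_n\ge a_n$ and $|u_{n+1}|^2\ge(1-a_n^2)|u_n|^2$. Put $s_n=|u_n|-1\le1$. If $s_n>0$, then
\[
s_{n+1}\ge s_n-2a_n^2=s_n-\frac{s_n^2}{8}\ge\frac{s_n}{1+s_n}.
\]
By induction $s_n\ge1/n$, so the algorithm never stops. Step $n$ turns $u_n$ clockwise through an angle in $[\arctan\frac1{4n},\frac\pi2)$. These angles have infinite sum and $|u_n|>1$, so $\{u_n\}$ diverges. Then $\{z_n\}$ diverges too, and (A5) holds vacuously.
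\end{example}

\section{Convergence Rate}\label{sec5}
The rates in \cite[Theorems 5.1 and 5.2]{wang} remain valid under (A4$'$). The argument is the one given there, and we include it for completeness. It uses the following variant of (A5), with a fixed $\alpha\in[0,1]$.
\begin{description}
\item[(A5$'$)] If $z_n\rightharpoonup z$, then there is $c>0$ such that $g_n(z)\ge cn^{-\alpha}\|z_n-z\|^2$ for all large $n$.
\end{description}

\begin{theorem}
Assume (A1)--(A3), (A4$'$) and (A5$'$). Then $u_n\to u^*\in S$, and:
\begin{enumerate}
\item[\rm(i)] if $\alpha=0$, the convergence is $Q$-linear;
\item[\rm(ii)] if $0<\alpha<1$, then $\|u_n-u^*\|=o(n^{-s})$ for every $s>0$;
\item[\rm(iii)] if $\alpha=1$, then $\|u_n-u^*\|=O(n^{-c\tilde\lambda/2})$, where $\tilde\lambda=\min\{\lambda_1,\mu/L\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{main} and Lemma \ref{energy}(ii), $z_n\rightharpoonup u^*\in S$. Put $\tau=c\tilde\lambda$ if $\alpha>0$, and $\tau=\min\{c\tilde\lambda,\kappa/2\}$ if $\alpha=0$. For $p=u^*$ and large $n$, the left side of \eqref{fejer} is at least
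\[
2\tau n^{-\alpha}\big(\|z_n-u^*\|^2+\|u_n-z_n\|^2\big)\ge\tau n^{-\alpha}\|u_n-u^*\|^2.
\]
Therefore $\|u_{n+1}-u^*\|^2\le(1-\tau n^{-\alpha})\|u_n-u^*\|^2$, which gives (i). Iterating and using $1-t\le e^{-t}$, we get $\|u_n-u^*\|^2=O\big(\exp(-\tau\sum_{k<n}k^{-\alpha})\big)$. Since $\sum_{k<n}k^{-\alpha}\ge\int_1^nt^{-\alpha}\,dt$, this gives (ii) and (iii).
\end{proof}

\section{Conclusion}
The strong convergence theorem of \cite{wang} follows from the standard estimate for Tseng's method, one application of quasimonotonicity on a ball, and a count of weak cluster points. The argument covers every countable set $A$, including sets with accumulation points, and needs the growth condition only for limits in $S_D$. Some restriction on $A$ is necessary, already in the plane.

\end{document}
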